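\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\reals}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathbf A}
\newcommand{\D}{\mathbf D}
\newcommand{\I}{\mathbf I}
\newcommand{\R}{\mathbf R}
\newcommand{\U}{\mathbf U}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bh}{\mathbf h}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\boldsymbol\varepsilon}

\title{\LARGE\bf Joint Sparsity with Sub-Gaussian Coefficients:\\
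A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the average-case guarantee of Heckel and B\"olcskei for $\ell_2/\ell_1$-norm recovery of $d$ jointly $s$-sparse vectors, each observed through its own matrix. In the generality in which it was stated, the guarantee is false. For a skewed two-point distribution and $s$ of order $d^2$, the stated lower bound on the recovery probability tends to one while the probability itself tends to zero. We give a short, self-contained proof of the stated bound, with unchanged constants, for all symmetric sub-Gaussian distributions, and for all zero-mean sub-Gaussian distributions when $s$ is at most a suitable multiple of $d^2$. The counterexample shows that the order $d^2$ is optimal.
\end{abstract}

\section{Introduction}

In the multiple measurement vector (MMV) problem \cite{cotter,chen}, $d$ vectors with a common support of size $s$ are to be reconstructed from their images under one matrix. For Gaussian coefficients, the failure probability of greedy methods \cite{gribonval} and of $\ell_2/\ell_1$-norm minimization \cite{er} is exponentially small in $d$, under suitable conditions on that matrix.

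Heckel and B\"olcskei \cite{hb} introduced the generalized MMV (GMMV) problem, in which each vector has its own matrix. Their main theorem \cite[Th.~1]{hb} asserts exponential decay for $\ell_2/\ell_1$-norm minimization whenever the matrices are good on average and the coefficients are i.i.d., zero-mean, and sub-Gaussian. Its proof is deferred to a manuscript listed as in preparation, of which we know no published version.

The difficulty is that recovery depends on the \emph{normalized} rows of the coefficient matrix. Normalization makes the entries of a row dependent. If the distribution is skewed, it can also give them a nonzero mean, and these small means add up over the $s$ rows.

\paragraph*{Contributions}
We do not prove \cite[Th.~1]{hb} as printed, because Theorem~\ref{thm:counter} below refutes it. Theorem~\ref{thm:main} establishes its exact probability bound for symmetric distributions and every $s$, and for general distributions up to the optimal order $s\asymp d^2$. It also makes explicit two tacit hypotheses of \cite{hb}.

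The proof rests on one observation. Up to a common factor, normalizing the rows only shrinks them, and shrinking independent symmetric rows cannot increase the expectation of a convex function. We can therefore discard the normalization, and what remains is a sum of $d$ independent scalar squares. Skewed distributions take one additional symmetrization step. No concentration theorem or vector-valued tail bound is imported.

The tools are classical, and we prove the forms we need. The plan of a deterministic recovery condition followed by concentration is that of \cite{er,hb}. Lemma~\ref{lem:cert} is \cite[Cor.~3.3]{er}, which builds on \cite{fuchs,tropp}, written for varying matrices. A union bound over the row norms appears in the proof of \cite[Th.~4.5]{er}. Lemma~\ref{lem:square} is the usual Bernstein estimate \cite{vershynin}, obtained with a Gaussian integral as in \cite{hkz}. Lemma~\ref{lem:contract} uses Kahane's contraction principle; see \cite{lt} for this and for symmetrization. The effect of skewness on Studentized sums is well known in statistics, e.g., \cite{hall}. We have not seen its consequence for joint sparse recovery recorded.

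\paragraph*{Notation}
Vectors and matrices are set in boldface. We write $\norm{\cdot}$ for the Euclidean norm, $\A^\dagger$ for the pseudo-inverse, $\one$ for an all-ones vector, and $\D_\bc$ for the diagonal matrix with diagonal $\bc$. A subscript $\cS$ selects entries of a vector or columns of a matrix. A matrix $\W$ with $d$ columns has columns $\bw^{(i)}$ and rows $\bw_q\in\reals^d$. The index $i$ always runs over $0,\dots,d-1$.

\section{Problem formulation}

Let $\cS\subseteq\{0,\dots,n-1\}$ have cardinality $s\ge1$, and let $\x^{(0)},\dots,\x^{(d-1)}\in\reals^n$ vanish outside $\cS$. Given matrices $\A^{(i)}\in\reals^{m\times n}$, $n>m$, and the data $\y^{(i)}=\A^{(i)}\x^{(i)}$, consider the program
\[
(\mathrm{LOPT})\;
\begin{cases}
\text{minimize} & \sum_{l=0}^{n-1}\big(\sum_i|z_l^{(i)}|^2\big)^{1/2}\\
\text{subject to} & \A^{(i)}\mathbf z^{(i)}=\y^{(i)}\ \text{ for all } i.
\end{cases}
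\]
We say that LOPT \emph{succeeds} if $\x^{(0)},\dots,\x^{(d-1)}$ is its only minimizer.

Let $\X$ be the $s\times d$ matrix with columns $\x^{(i)}_\cS$ and rows $\x_q$, $q\in\cS$. Throughout, the entries of $\X$ are independent copies of a random variable $x$ with
\begin{equation}
\E x=0,\quad \E x^2=1,\quad \E e^{tx}\le e^{\rho t^2}\ \ (t\in\reals).
\label{eq:subg}
\end{equation}
For $l\notin\cS$, put $\bv_l^{(i)}=(\A_\cS^{(i)})^\dagger\ba_l^{(i)}$, where $\ba_l^{(i)}$ is column $l$ of $\A^{(i)}$. The assumption made in \cite{hb} on the matrices is that, for some $\alpha\in(0,1)$ and $\gamma>0$ and all $l\notin\cS$,
\begin{equation}
\frac1d\sum_i\norm{\bv_l^{(i)}}^2\le\alpha^2,\qquad
\max_i\norm{\bv_l^{(i)}}\le\gamma.
\label{eq:matrices}
\end{equation}
With $L=32e\rho$, so that $2L^2=2^{11}e^2\rho^2$, we consider $\xi>0$ such that
\begin{equation}
\alpha^2<\xi^2\le\alpha^2(1+L),
\label{eq:range}
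\end{equation}
and we abbreviate
\[
p_1=\exp\!\Big(\!-\frac{d(\xi^2-\alpha^2)^2}{2L^2\gamma^2\alpha^2}\Big),\quad
p_2=\exp\!\Big(\!-\frac{d(1-\xi^2)^2}{2L^2}\Big).
\]

\section{Review of probabilistic recovery results}

The closest complete proof we know is that of Eldar and Rauhut \cite[Th.~4.4]{er}, for Gaussian or spherical rows and a single matrix. It uses the fact that the normalized rows are uniform on the sphere, together with a separately proved tail inequality for weighted sums of spherical vectors \cite[Th.~4.2]{er}. In that setting their bound is sharper than the one considered here, but the argument is tied to rotation invariance. Bajwa, Duarte, and Calderbank \cite{bdc} treat general block-sparse signals under a different model, with a random support, entries of median zero, and independent block directions.

In our notation, the theorem of Heckel and B\"olcskei is the following.

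\begin{claim}[{\cite[Th.~1]{hb}}]
\label{claim}
Under \eqref{eq:subg}--\eqref{eq:range}, LOPT succeeds with probability at least
\begin{equation}
1-(n-s)\,p_1-s\,p_2.
\label{eq:bound}
\end{equation}
\end{claim}

The further requirement $\xi^2>1-L$ in \cite{hb} holds automatically, since \eqref{eq:subg} forces $\rho\ge1/2$.

Two hypotheses are evidently intended in Claim~\ref{claim}, although they are not written. First, each $\A_\cS^{(i)}$ must have full column rank, as otherwise zero matrices would qualify. Second, we need $\xi<1$. The bound is vacuous for $\xi=1$, and for $\xi>1$ it can fail even with Gaussian coefficients (Section~\ref{sec:counter}). The claim remains false after both hypotheses are added.

\section{Main results}

We state the corrected guarantee first and the counterexample second.

\subsection{Recovery with sub-Gaussian coefficients}

\begin{theorem}
\label{thm:main}
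Assume \eqref{eq:subg}--\eqref{eq:range}, let $\xi<1$, and let every $\A^{(i)}_\cS$ have full column rank. Suppose that at least one of the following holds:
\begin{itemize}
\item[(a)] $x$ and $-x$ have the same distribution;
\item[(b)] $24\rho\alpha\sqrt s\le(1-\xi)\,d$;
\item[(c)] $s\le4d$.
\end{itemize}
Then LOPT succeeds with probability at least \eqref{eq:bound}.
\end{theorem}

Case (a) places no restriction on $s$ and includes Gaussian and Rademacher coefficients. Cases (b) and (c) place no restriction on the distribution beyond \eqref{eq:subg}. In particular, if $s,\alpha,\xi,\rho$ are held fixed, then (b) holds for all large $d$. The qualitative conclusion of \cite{hb}, exponential decay in the number of measurements, is therefore correct.

\paragraph*{Improved constants}
In case (a), the proof uses only $L\ge8\rho$. If $\xi^2\le\alpha^2(1+8\rho)$, the constant $2^{11}e^2$ in both exponents can thus be lowered to $2^7$.

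\subsection{Failure with skewed coefficients}

\begin{theorem}
\label{thm:counter}
Let $\Prob[x=2]=1/5$ and $\Prob[x=-1/2]=4/5$. Fix $\alpha\in(0,1)$ and $s\ge64d^2/\alpha^2$. Take $m=s$, $n=s+1$, $\cS=\{0,\dots,s-1\}$, and
\begin{equation}
\A^{(i)}=\big[\,\I_s\ \ \ \alpha\one/\sqrt s\,\big]\quad\text{for all } i.
\label{eq:example}
\end{equation}
Then \eqref{eq:subg} holds with $\rho=1$, \eqref{eq:matrices} holds with $\gamma=\alpha$, and LOPT succeeds with probability at most $4\alpha^2/d$.
\end{theorem}

To contradict Claim~\ref{claim}, choose $\alpha=1/2$, $\xi^2=1/2$, and $s=256d^2$. Then \eqref{eq:range} holds, and \eqref{eq:bound} equals
\[
1-e^{-d/(2^{11}e^2)}-256\,d^2e^{-d/(2^{13}e^2)},
\]
which tends to $1$ as $d\to\infty$. The true success probability is at most $1/d$. All the matrices coincide here, so the claim already fails for the MMV problem.

\paragraph*{Optimality of condition (b)}
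Condition (b) admits every $s\le(1-\xi)^2d^2/(576\rho^2\alpha^2)$, whereas the example fails for $s\ge64d^2/\alpha^2$. For general distributions, the order $d^2$ in (b) therefore cannot be raised.

\section{Proofs}

For $l\notin\cS$, define the linear map $T_l:\reals^{s\times d}\to\reals^d$ by
\[
[T_l(\W)]_i=\ip{\bv_l^{(i)}}{\bw^{(i)}}.
\]
Let $\U$ have rows $\bu_q=\x_q/\norm{\x_q}$, with $\bu_q=\mathbf 0$ if $\x_q=\mathbf 0$, and put $Y_q=\norm{\x_q}^2/d$. The vector $\eps\in\{-1,1\}^s$ is uniformly distributed and independent of everything else. The hypotheses of Theorem~\ref{thm:main} are in force until Section~\ref{sec:counter}.

\subsection{A recovery condition}

\begin{lemma}
\label{lem:cert}
If $\norm{T_l(\U)}<1$ for all $l\notin\cS$, then LOPT succeeds.
\end{lemma}

\begin{proof}
Any other feasible point has the form $\x^{(i)}+\bh^{(i)}$ with $\A^{(i)}\bh^{(i)}=\mathbf 0$. Applying $(\A_\cS^{(i)})^\dagger$ gives $\bh^{(i)}_\cS=-\sum_{l\notin\cS}h_l^{(i)}\bv_l^{(i)}$, so some row $\bh_l$ with $l\notin\cS$ is nonzero. Since $\norm{\x_q+\bh_q}\ge\norm{\x_q}+\ip{\bu_q}{\bh_q}$, the cost increases by at least
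\[
\sum_{l\notin\cS}\norm{\bh_l}+\sum_{q\in\cS}\ip{\bu_q}{\bh_q}
=\sum_{l\notin\cS}\big(\norm{\bh_l}-\ip{T_l(\U)}{\bh_l}\big),
\]
which is positive.
\end{proof}

\subsection{Concentration and contraction}

\begin{lemma}
\label{lem:square}
Any random variable $\zeta$ satisfying \eqref{eq:subg} has $\E\zeta^4\le64\rho^2$ and
\begin{equation}
\E e^{\lambda\zeta^2}\le e^{\lambda+32\rho^2\lambda^2},\qquad|\lambda|\le1/(8\rho).
\label{eq:mgf}
\end{equation}
\end{lemma}

\begin{proof}
With $g$ an independent standard Gaussian,
\[
\E e^{\zeta^2/(8\rho)}=\E e^{g\zeta/(2\sqrt\rho)}\le\E e^{g^2/4}=\sqrt2.
\]
Hence $\sum_{k\ge2}\E\zeta^{2k}/(k!\,(8\rho)^k)\le1/2$. The term $k=2$ bounds $\E\zeta^4$. Termwise comparison gives $\E e^{\lambda\zeta^2}\le1+\lambda+(8\rho\lambda)^2/2$, which implies \eqref{eq:mgf}.
\end{proof}

Chernoff's bound with $\lambda=\pm t/(64\rho^2)$ now yields, for $0<t\le1$ and either choice of sign,
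\begin{equation}
\Prob[\pm(Y_q-1)\ge t]\le e^{-dt^2/(128\rho^2)}.
\label{eq:rows}
\end{equation}

Next, fix $l\notin\cS$, set $\lambda=(\xi^2-\alpha^2)/(L^2\gamma^2\alpha^2)$, and define
\[
F(\W)=\exp\big(\lambda(\norm{T_l(\W)}^2-\xi^2d)\big).
\]
This function is convex and even. By Markov's inequality, every random matrix $\W$ satisfies
\begin{equation}
\Prob\big[\norm{T_l(\W)}\ge\xi\sqrt d\,\big]\le\E F(\W).
\label{eq:markov}
\end{equation}

\begin{lemma}
\label{lem:contract}
We have $\E F(\X)\le p_1$. Moreover, $\E F(\D_{\eps}\D_\bc\X)\le p_1$ whenever $\bc\in[-1,1]^s$ is a function of $\X$.
\end{lemma}

\begin{proof}
Fix any value of $\eps$ and put $\sigma_i=\norm{\bv_l^{(i)}}$. The entries of $T_l(\D_{\eps}\X)$ are independent, and the $i$th is $\sigma_i$ times a variable satisfying \eqref{eq:subg}. By \eqref{eq:matrices} and \eqref{eq:range},
\[
\lambda\sigma_i^2\le1/L\le1/(8\rho),\qquad
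\textstyle\sum_i\sigma_i^4\le d\gamma^2\alpha^2.
\]
Since $32\rho^2\le L^2/2$, \eqref{eq:mgf} gives
\begin{align*}
\E_\X F(\D_{\eps}\X)
&\le\exp\big(\lambda d(\alpha^2-\xi^2)+\tfrac12L^2\lambda^2d\gamma^2\alpha^2\big)\\
&=p_1.
\end{align*}
Taking $\eps=\one$ proves the first assertion.

Now fix $\X$ instead. The function $\bc\mapsto\E_{\eps}F(\D_{\eps}\D_\bc\X)$ is convex and takes the same value $\E_{\eps}F(\D_{\eps}\X)$ at all vertices of $[-1,1]^s$. It is therefore at most this value on the whole cube. Averaging over $\X$ proves the second assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph*{The symmetric case}
Assume (a), or $s=1$. Let $\W=\D_\bc\X$, where
\[
c_q=\min\{1,\ \xi\sqrt d/\norm{\x_q}\}
\]
and $c_q=1$ if $\x_q=\mathbf 0$. Under (a), the rows of $\W$ are independent and symmetric, so $\W$ is distributed as $\D_{\eps}\W$. If $s=1$, then $F(\W)=F(\D_{\eps}\W)$ because $F$ is even. Either way, Lemma~\ref{lem:contract} gives $\E F(\W)\le p_1$.

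By \eqref{eq:markov} and \eqref{eq:rows}, outside an event of probability at most $(n-s)p_1+sp_2$ we have $\norm{T_l(\W)}<\xi\sqrt d$ for all $l\notin\cS$ and $Y_q>\xi^2$ for all $q\in\cS$. The latter implies $\W=\xi\sqrt d\,\U$. Thus $\norm{T_l(\U)}<1$ for all $l\notin\cS$, and Lemma~\ref{lem:cert} applies.

\paragraph*{The general case}
Let $s\ge2$. We may assume $p_2<1/2$, since otherwise \eqref{eq:bound} is not positive. Then (c) implies (b), because
\[
(1-\xi)^2d^2\ge\frac{(1-\xi^2)^2d^2}{4}>\frac{dL^2\ln2}{2}>576\rho^2\cdot4d.
\]
So assume (b), and put $\delta=(1-\xi)/3$. Let $\R$ have rows $\eta_q\x_q$, where
\[
\eta_q=\begin{cases}Y_q^{-1/2}-1,&|Y_q-1|<\delta,\\ 0,&\text{otherwise.}\end{cases}
\]
For $y\ge2/3$ we have $|y^{-1/2}-1|=|y-1|/(y+\sqrt y)\le|y-1|$. Hence $|\eta_q|\le\min\{\delta,|Y_q-1|\}$.

If $|Y_q-1|<\delta$ for all $q$, then
\begin{equation}
\sqrt d\,\U=\X+\R=(1+2\delta)\W+\E\R,
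\label{eq:split}
\end{equation}
where $\W$ is defined, for every $\X$, as the convex combination
\[
\W=\frac1{1+2\delta}\,\X+\frac{2\delta}{1+2\delta}\cdot\frac{\R-\E\R}{2\delta}.
\]
Since $\delta\ge(1-\xi^2)/6$ and $36\cdot128\rho^2\le L^2$, \eqref{eq:rows} shows that \eqref{eq:split} fails with probability at most $2sp_2^2\le sp_2$. We bound its two terms separately.

Let $\R'$ be an independent copy of $\R$. The rows of $\R-\R'$ are independent and symmetric. Jensen's inequality, followed by the convexity and evenness of $F$, gives
\begin{align*}
\E F\Big(\frac{\R-\E\R}{2\delta}\Big)
&\le\E F\Big(\frac{\D_{\eps}(\R-\R')}{2\delta}\Big)\\
&\le\E F\Big(\frac{\D_{\eps}\R}{\delta}\Big)\le p_1.
\end{align*}
The last step is Lemma~\ref{lem:contract} with $c_q=\eta_q/\delta$. As also $\E F(\X)\le p_1$, convexity yields $\E F(\W)\le p_1$.

By exchangeability, all entries of $\E\R$ equal one number $b$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:square} give
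\[
d|b|=\big|\E[\eta_q\ip{\x_q}{\one}]\big|
\le\sqrt{d\operatorname{Var}Y_q}\le8\rho.
\]
Using $|\ip{\bv_l^{(i)}}{\one}|\le\sqrt s\,\norm{\bv_l^{(i)}}$, then \eqref{eq:matrices} and (b), we get
\[
\norm{T_l(\E\R)}\le|b|\,\alpha\sqrt{sd}\le\delta\sqrt d.
\]

By \eqref{eq:markov} and \eqref{eq:split}, outside an event of probability at most $(n-s)p_1+sp_2$, every $l\notin\cS$ therefore satisfies
\[
\norm{T_l(\U)}<(1+2\delta)\xi+\delta\le\xi+3\delta=1.
\]
Lemma~\ref{lem:cert} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:counter}}
\label{sec:counter}

The variable $x$ has mean zero and variance one. Hoeffding's lemma \cite{hoeffding} states that $\E e^{tx}\le e^{t^2r^2/8}$ for a zero-mean variable confined to an interval of length $r$. With $r=5/2$, this gives \eqref{eq:subg} for $\rho=1$. Also $\bv_s^{(i)}=\alpha\one/\sqrt s$, so \eqref{eq:matrices} holds with $\gamma=\alpha$.

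For the matrices \eqref{eq:example}, any $\bh\in\reals^d$ and $\tau\ge0$ give a feasible point with last row $\tau\bh$ and other rows $\x_q-\tau\alpha\bh/\sqrt s$. When no $\x_q$ vanishes, the right derivative of its cost at $\tau=0$ is
\begin{equation}
\norm{\bh}-\frac{\alpha}{\sqrt s}\sum_{q\in\cS}\ip{\bu_q}{\bh}.
\label{eq:deriv}
\end{equation}
For $\bh=-\one/\sqrt d$, this equals $1-Z$, where
\[
Z=\frac\alpha{\sqrt s}\sum_{q\in\cS}\omega_q,\qquad
\omega_q=-\frac{\ip{\bu_q}{\one}}{\sqrt d}.
\]
If $Z>1$, the true vectors are thus not a minimizer.

Both values of $x$ solve $x^2=1+\frac32x$. Consequently $Y_q-1=\frac3{2d}\ip{\x_q}{\one}$, and
\[
\omega_q=\frac23\cdot\frac{1-Y_q}{\sqrt{Y_q}},\qquad
\E(1-Y_q)^2=\frac9{4d}.
\]
Since $\E(1-Y_q)=0$ and $1/4\le Y_q\le4$,
\begin{align*}
\E\omega_q&=\tfrac23\,\E\big[(1-Y_q)(Y_q^{-1/2}-1)\big]\\
&=\frac23\,\E\frac{(1-Y_q)^2}{Y_q+\sqrt{Y_q}}\ge\frac1{4d},\\
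\E\omega_q^2&\le\frac49\cdot4\cdot\frac9{4d}=\frac4d.
\end{align*}
The $\omega_q$ are independent, so $\E Z\ge\alpha\sqrt s/(4d)\ge2$ and $\operatorname{Var}Z\le4\alpha^2/d$. Chebyshev's inequality gives $\Prob[Z\le1]\le4\alpha^2/d$. \hfill$\blacksquare$

\paragraph*{The restriction $\xi<1$}
Take \eqref{eq:example} with $s=2$ and standard Gaussian coefficients, and let $\rho=1/2$, $\gamma=1$, $\xi^2=2$, and $1/2\le\alpha<1$. Then \eqref{eq:subg}--\eqref{eq:range} hold, and \eqref{eq:bound} is at least $1-3e^{-d/(2^9e^2)}$, uniformly in $\alpha$. Choosing $\bh=\bu_0+\bu_1$ in \eqref{eq:deriv} shows that LOPT fails whenever $\alpha^2(1+\ip{\bu_0}{\bu_1})>1$. For fixed $d$, the probability of this event tends to $1/2$ as $\alpha\to1$. For large $d$, this contradicts \eqref{eq:bound}.

The results of \cite{hb} on greedy recovery and on noisy measurements are separate statements and have not been examined here.

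\end{document}
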